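# Optimal Flows and Universal Tail States of the Two-Dimensional Passive Scalar Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the low-energy tail of the complex spectrum for diffusion in a steady, incompressible, Gaussian white-noise flow in two dimensions, with a smooth short-distance cutoff. The result holds at every disorder strength, uniformly over all sufficiently large square samples with Dirichlet boundary conditions. As $\epsilon\to0$ along a ray of angle $0<\theta<\pi/2$, the mean density of eigenvalues, coarse-grained over a small fraction of $|\epsilon|$, behaves to logarithmic accuracy as $|\epsilon|^{\kappa(\theta)-1}$. Here $4\pi\kappa(\theta)$ is the least kinetic energy of a flow that creates an eigenvalue on the ray. It depends on neither the disorder strength nor the cutoff. The proof starts from the homogenization theorem of Armstrong, Bou-Rabee and Kuusi, which we extend to a large deviation principle.

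---

A tracer that diffuses in a steady random flow relaxes through the eigenmodes of a non-Hermitian Fokker–Planck operator [1]. The real part of an eigenvalue is a decay rate and its imaginary part is a frequency. Its argument therefore measures how far a mode oscillates during its lifetime. How abundant are the modes that are both very slow and oscillatory? The question is most delicate for incompressible flow in two dimensions. There all length scales contribute to transport, and the effective diffusivity grows without bound.

Two lines of work bear on it. On the spectral side, Miller and Wang [2] studied the planar problem numerically, and Chalker and Wang [3] computed the mean-field spectrum at weak disorder in dimensions $d>2$. To reach the states outside a mean-field spectrum, Izyumov and Simons [4] proposed a non-Hermitian *optimal fluctuation method*: the density of states should equal, with exponential accuracy, the weight of the cheapest disorder configuration having the prescribed eigenvalue. They worked this out for an imaginary potential and named the passive scalar as a further application. A field-theoretic version followed [5]. These calculations are heuristic. On the dynamical side, superdiffusion in the planar flow is now established rigorously [6,7]. The strongest result, due to Armstrong, Bou-Rabee and Kuusi [7], shows that at scale $L$ the operator is close to a multiple of the Laplacian, with failure probability at most $C\exp[-c(\log L)^\beta]$ for any $\beta<1$. Tail states live on the exceptional event. The purpose of this letter is to describe that event exactly, and to deduce a *renormalized optimal fluctuation principle valid at any disorder strength*.

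The operator is
$$\hat H=-\Delta+\mathbf v\cdot\nabla,\qquad \mathbf v=J\nabla\psi,\qquad \psi=\sqrt\gamma\,\chi*\Phi. \tag{1}$$
Here $J$ is the rotation by $\pi/2$, and $\Phi$ is the planar Gaussian free field, with covariance $(-\Delta)^{-1}$. The cutoff $\chi\ge0$ is smooth, radial, supported in the unit disc and of integral one. Before smoothing, a flow has weight $\exp[-\frac1{2\gamma}\int|\mathbf v|^2]$. Restrict $\hat H$ to a square of side $\Lambda$ with Dirichlet conditions. Let $\rho_\Lambda(B)$ be the expected number of eigenvalues in $B\subset\mathbb C$ per unit area, counted with algebraic multiplicity. The spectrum lies in the right half-plane and is symmetric about the real axis.

For a real divergence-free $b\in L^2(\mathbb R^2)$, put $H_b=-\Delta+b\cdot\nabla$. The variational problem of Ref. [4] is
$$W(z)=\inf\Big\{\tfrac12\textstyle\int|b|^2:\ z\text{ is an eigenvalue of }H_b\text{ on }L^2(\mathbb R^2)\Big\},\qquad z\notin[0,\infty). \tag{2}$$
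The dilation $b\to tb(t\,\cdot)$ preserves the energy, so $W$ depends only on $|\arg z|$. Define
$$\kappa(\theta)=W(e^{i\theta})/4\pi .$$

**Theorem 1.** *The function $\kappa$ is finite, lower semicontinuous and strictly increasing on $(0,\pi/2)$, and $\kappa(\theta)\ge\frac43\tan^2\theta$. Fix any $\gamma>0$ and any cutoff $\chi$. Let $K$ be a compact subset and $O$ an open subset of $\{0<\arg z<\pi/2\}$, both nonempty, and let $\delta>0$. There are $r_0,p_0>0$ such that, for all $r<r_0$ and all $\Lambda\ge r^{-p_0}$,*
$$\rho_\Lambda(rK)\le r^{\,1+\inf_K\kappa(\arg z)-\delta},\qquad \rho_\Lambda(rO)\ge r^{\,1+\inf_O\kappa(\arg z)+\delta}. \tag{3}$$

In particular, one may let $\Lambda\to\infty$ first. Applied to small discs about $e^{i\theta}$, Eq. (3) is the precise meaning of
$$\rho(\epsilon)\sim|\epsilon|^{\kappa(\arg\epsilon)-1}.$$
The tail is thus a power law, with a universal exponent that varies with the direction.

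To see where the power comes from, define $L$ by
$$r=D/L^2,\qquad D=(\gamma\lambda/2\pi)^{1/2},\qquad \lambda=\log L. \tag{4}$$
The number $D$ is the effective diffusivity at scale $L$. A flow that competes with it has the form $(D/L)\,b(x/L)$. Its weight is $e^{-D^2W/\gamma}=L^{-W/2\pi}\approx r^{W/4\pi}$, from which $\gamma$ has cancelled.

From now on we measure lengths in units of $L$ and eigenvalues in units of $r$. Write $\chi_t=t^{-2}\chi(\cdot/t)$. By scale invariance of $\Phi$, the operator becomes
$$\mathcal H=-\nabla\cdot a\nabla=-D^{-1}\Delta+V\cdot\nabla,$$
where
$$a=D^{-1}+\Psi J,\qquad V=J\nabla\Psi,\qquad \Psi=D^{-1}\sqrt\gamma\,\chi_{1/L}*\Phi.$$
A superscript $Y$ denotes the Dirichlet restriction to $Y$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Incompressibility gives
$$\operatorname{Re}\langle u,\mathcal H^Yu\rangle=D^{-1}\|\nabla u\|^2. \tag{5}$$
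Put $T_b^Y=(1+H_b^Y)^{-1}$, omitting $Y$ for the whole plane. Our second result says that, at the level of powers of $L$, the only way for homogenization to fail is through a residual flow of finite energy.

**Theorem 2.** *Let $Y$ be the unit square, and fix $\gamma$ and $\chi$. As $L\to\infty$, the operator $(1+\mathcal H^Y)^{-1}$ satisfies a large deviation principle in operator norm, with speed $\log L$ and good rate function*
$$I(T)=\inf\{\|b\|^2/4\pi:\ b\in L^2(\mathbb R^2),\ \nabla\cdot b=0,\ T_b^Y=T\}.$$

Apart from classical tools, we use one result. It is Theorem B of Ref. [7] with exponents $\alpha=1/3$ and $\beta=1/4$, which applies to the field (1) with $c_*=\gamma/4\pi$.

**Homogenization theorem [7].** *Let $m$ be the mean of $\Psi$ over the unit disc $\mathbb B$. For $i=1,2$, let $u_i$ solve $\nabla\cdot a\nabla u_i=0$ in $\mathbb B$, with $u_i=x_i$ on $\partial\mathbb B$. With probability at least $1-C\exp(-c\lambda^{1/4})$,*
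$$\|u_i-x_i\|_\infty+\|(a-mJ)\nabla u_i-e_i\|_{H^{-1}(\mathbb B)}\le C\lambda^{-1/3}. \tag{6}$$

Below, $L$ is large. Constants $C,c>0$ may depend on the fixed data, but not on $L$, on $\Lambda$ or on the realization.

We begin with the deterministic problem. Let $Y$ be the plane or a rectangle with sides at least one. Put $\Gamma=(1-\Delta^Y)^{1/2}$ and $\|u\|_s=\|\Gamma^su\|$.

**Lemma 1.** *The form $\int\bar q\,b\cdot\nabla u$ extends to a skew-Hermitian form on $H^1_0(Y)$ of norm at most $C\|b\|$, and this defines $H_b^Y$. For every $M$ there is $s\in(0,\frac12)$ such that, if $\|b\|\le M$,*
$$\|T_b^Yg\|_{1+s}\le2\|g\|,\qquad \|T_b^Y-T_{b'}^Y\|\le C\|b-b'\|. \tag{7}$$
*If $g$ is supported in $Y$ at distance $d\ge1$ from $\partial Y$, then also*
$$\|(T_b^Y-T_b)g\|\le C\|g\|/d. \tag{8}$$

*Proof.* By odd reflection, the Sobolev embedding $H^{1/2}\subset L^4$ holds uniformly in $Y$. The form is therefore bounded by $C\|b\|\|q\|_{1/2}\|u\|_{3/2}$. By skew symmetry the two indices may be interchanged. The three-lines theorem shows that
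$$F(\zeta)=\Gamma^{\zeta-1}(b\cdot\nabla)\Gamma^{-\zeta-1}$$
is analytic and bounded by $C\|b\|$ for $|\operatorname{Re}\zeta|<\frac12$. This includes the asserted bound at $\zeta=0$.

Since $F(0)$ is skew, $\|(1+F(0))^{-1}\|\le1$. Hence $T_b^Y$ is a contraction from $H^{-1}$ to $H^1_0$, and the resolvent identity gives the second bound in (7). By Cauchy's estimate, $\|F(s)-F(0)\|\le\frac12$ for small $s$, which gives the first. This is Shneiberg's argument [8].

For (8), let $u=T_bg$. Take a cutoff $\xi$ supported in $Y$, equal to one on the support of $g$, with $|\nabla\xi|\le C/d$. Then $(1+H_b)\xi u=g+e$, with $\|e\|_{-1}\le C\|g\|/d$, both in $Y$ and in the plane. So $T_b^Yg$ and $T_bg$ are both within $C\|g\|/d$ of $\xi u$. ∎

The difference $T_b-T_0$ is compact for smooth compactly supported $b$, and hence, by (7), for all $b$. The spectrum of $H_b$ off $[0,\infty)$ thus consists of isolated eigenvalues of finite multiplicity, which move continuously with $b$.

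**Lemma 2.** *The function $\kappa$ has the properties stated in Theorem 1, and the infimum defining it is attained. Let $0<\theta_0<\pi/2$ and $w<W(e^{i\theta_0})$, and let $Z$ be a compact subset of $\{z\ne0:|\arg z|\ge\theta_0\}$. Then*
$$\|u\|\le C\|u-(1+z)T_bu\|\qquad\text{for }z\in Z,\ \ \tfrac12\|b\|^2\le w. \tag{9}$$

*Proof.* We first establish a compactness property. Suppose that $b_n$ is bounded in $L^2$, that $z_n\to z\notin[0,\infty)$, and that $(H_{b_n}-z_n)u_n\to0$ with $\|u_n\|=1$. Then $\operatorname{Re}z\ge0$, so $\operatorname{Im}z\neq0$. By (7), $u_n$ is bounded in $H^{1+s}$, and so is uniformly Hölder continuous. Moreover,
$$|\operatorname{Im}z_n|\le\|u_n\|_\infty\int|b_n||\nabla u_n|+o(1). \tag{10}$$
After translations we may therefore assume $|u_n(0)|\ge c$. Along a subsequence, $u_n\to u\ne0$ locally uniformly and $b_n\rightharpoonup b$. Since $b_n\cdot\nabla u_n=\nabla\cdot(b_nu_n)$, the limit satisfies $H_bu=zu$, and $\|b\|\le\liminf\|b_n\|$. This proves attainment and lower semicontinuity.

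Next, suppose that $H_b$ has an eigenvalue of argument greater than $\theta>0$. So does $H_{b'}$, for some smooth compactly supported $b'$ with $\|b'\|<\|b\|$. Consider the eigenvalues of $H_{tb'}$, $0\le t\le1$, of argument at least $\theta$. They are bounded, because $|\operatorname{Im}z|\le\|b'\|_\infty(\operatorname{Re}z)^{1/2}$. They cannot approach zero: after rescaling to $|z|=1$ the flows would have shrinking supports, contradicting (10) and the $H^{1+s}$ bound. There are none at $t=0$, so for some $t$ an eigenvalue has argument exactly $\theta$. Thus $W(e^{i\theta})<\frac12\|b\|^2$.

Finiteness and strict monotonicity follow once arguments close to $\pi/2$ are shown to occur. Take the vortex $b=\mu Jx\,1_{|x|<1}$. At angular momentum one,
$$H_b-i\mu=-\Delta-i\mu1_{|x|>1}.$$
As $\mu\to\infty$, this converges in norm resolvent sense to the Dirichlet Laplacian of the disc, by the energy identity and Rellich's theorem. So $H_b$ has an eigenvalue $i\mu+O(1)$.

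The isoperimetric inequality for parametrized surfaces [9] gives
$$\Big|\int u_1\,J\nabla h\cdot\nabla u_2\Big|\le(3/32\pi)^{1/2}\|\nabla h\|\|\nabla u_1\|\|\nabla u_2\|.$$
For an eigenfunction $u_1+iu_2$, this yields $\tan\theta\le(3/32\pi)^{1/2}\|b\|$. Hence $\kappa\ge\frac43\tan^2\theta$.

Finally, $W>w$ on $Z$. The compactness property therefore gives $\|q\|\le C\|(H_b-z)q\|$, uniformly in $z$ and $b$. Take $q=T_bu$. Then $(H_b-z)q=u-(1+z)q$, and (9) follows. ∎

We now connect the random operator to $H_b$. The difficulty is that (5) controls gradients only with a loss $\sqrt D\sim\lambda^{1/4}$. The accuracy $\lambda^{-1/3}$ in (6) beats this loss. We shall show that it still does so when an arbitrary flow of bounded energy is added.

Put $\ell=\exp(-\log^2\lambda)$, and let $S$ be a square of side between $1$ and $1/\ell$. For $y\in\ell\mathbb Z^2$ within distance $\ell$ of $S$, let $B_y$ be the disc of radius $2\ell$ about $y$. Let $m_y$ be the mean of $\Psi$ on $B_y$, and put $a_y=a-m_yJ$. We fix the additive constant in $\Psi$ by making one $m_y$ vanish. Call $\Phi$ *typical on $S$* if both $\Phi$ and $-\Phi$ have the following two properties, for all such $y$ and for $i=1,2$. First,
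$$|m_y|\le\lambda^{-1/3},\qquad\|a_y\|_{B_y}\le C\ell,\qquad \sup_S|a|\le\lambda,\qquad\sup_S|V|\le L^2. \tag{11}$$
Second, there are $\phi,\sigma\in H^1(B_y)$ with
$$a_y^{T}(e_i+\nabla\phi)=e_i+J\nabla\sigma,\qquad \ell^{-1}\|\phi\|_\infty+\ell^{-2}\|\sigma\|_{B_y}\le C\lambda^{-1/3}. \tag{12}$$

The field is typical with probability tending to one. To obtain (12), apply (6) to $-\Phi$ with $2\ell L$ in place of $L$. This changes $D$ by a factor $1+O(\lambda^{-1}\log^2\lambda)$. The flux error is divergence-free, so it equals $J\nabla\sigma$ with $\sigma$ of mean zero, and on the unit disc $\|\sigma\|\le C\|\nabla\sigma\|_{H^{-1}}$.

As for (11), the variance of $m_y$ is $O(\lambda^{-1}\log^2\lambda)$. The variable $\ell^{-1}\|a_y\|_{B_y}$ has bounded mean. By Poincaré's inequality it is $C/D$-Lipschitz in the Cameron–Martin norm $\|\nabla\cdot\|$, so it exceeds $C$ with probability at most $e^{-c\lambda}$. All these failure probabilities can be summed over the $O(\ell^{-4})$ points $y$. The two supremum bounds follow from Gaussian tails and a union bound over squares of side $1/L$.

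Call the field an *$h$-fluctuation on $S$* if
$$\Phi=\Phi'+\gamma^{-1/2}Dh,\qquad \Phi'\text{ typical on }S,\quad\nabla h\in L^2(\mathbb R^2).$$
Then $\mathcal H=\mathcal H'+b\cdot\nabla$, where $b=\chi_{1/L}*J\nabla h$ and $\|b\|\le\|\nabla h\|$. The squared Cameron–Martin norm of the shift is $\lambda\|\nabla h\|^2/2\pi$.

Borell's inequality [10] states that a set of Gaussian measure at least $\frac12$, enlarged by the Cameron–Martin ball of radius $t$, has inner measure at least $1-e^{-t^2/2}$. Also, by the Cameron–Martin formula, translating a symmetric set by a vector of norm $t$ multiplies its measure by at least $e^{-t^2/2}$. Consequently,
$$\mathbb P\big(\text{$h$-fluctuation for some $h$ with }\tfrac12\|\nabla h\|^2\le w\big)\ge1-L^{-w/2\pi}, \tag{13}$$
$$\mathbb P(\text{$h$-fluctuation})\ge\tfrac12L^{-\|\nabla h\|^2/4\pi}\qquad\text{for each fixed }h. \tag{14}$$
This route to Gaussian large deviations is standard [10]. What it requires here is the following deterministic estimate.

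**Lemma 3.** *For an $h$-fluctuation on $S$ with $\|\nabla h\|\le M$, and any rectangle $Y\subset S$ with sides at least one,*
$$\|(1+\mathcal H^Y)^{-1}-T_b^Y\|\le C_M\lambda^{-1/12}.$$

*Proof.* In this proof, $a$ and $a_y$ refer to the typical field $\Phi'$. Let $u=(1+\mathcal H^Y)^{-1}f$ with $\|f\|=1$. By (5), $\|u\|_1\le C\sqrt D$. For every $y$,
$$-\nabla\cdot a_y\nabla u=f-u-b\cdot\nabla u.$$
Take $x\in Y$ at distance more than $\ell$ from $\partial Y$. Let $y$ be the nearest lattice point, and put $k=\chi_\ell(x-\cdot)$. We test the equation with $k\phi$, as in the oscillating test function method of Murat and Tartar. Using (12) and $\int J\nabla(k\sigma)\cdot\nabla u=0$, we obtain
$$\int k\,e_i\cdot(a_y-1)\nabla u=-\int\sigma J\nabla k\cdot\nabla u+\int\phi\,\nabla k\cdot a_y\nabla u-\int k\phi\,(f-u-b\cdot\nabla u).$$
By (11), (12) and Cauchy–Schwarz, the right side is at most
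$$C\lambda^{-1/3}\ell^{-1}\big[(1+\|b\|)\|\nabla u\|_{B(x,\ell)}+\|f-u\|_{B(x,\ell)}\big].$$
Since $|m_y|\le\lambda^{-1/3}$, the same bound holds with $a$ in place of $a_y$ on the left. Squaring and integrating over these $x$ gives
$$\|\chi_\ell*[(a-1)\nabla u]\|\le C\lambda^{-1/3}\sqrt D. \tag{15}$$

For $q\in H^1_0(Y)$, put
$$\mathcal E(q)=\langle q,(1+H_b^Y)u-f\rangle=\int\nabla\bar q\cdot(1-a)\nabla u.$$
The first expression and Lemma 1 give $|\mathcal E(q)|\le C\sqrt D\|q\|_1$. Choose $q=T_{-b}^Yg$ with $\|g\|=1$. Then $\mathcal E(q)=\langle g,u-T_b^Yf\rangle$ and $\|q\|_{1+s}\le2$.

Let $\xi$ vanish within $2\ell$ of $\partial Y$ and equal one beyond distance $3\ell$, with $|\nabla\xi|\le C/\ell$. The Poincaré inequality in this layer and the embedding $H^s\subset L^{2/(1-s)}$ on unit squares give $\|(1-\xi)q\|_1\le C\ell^{s/2}$. Since $s<\frac12$, the extension of $\nabla q$ by zero is bounded in $H^s(\mathbb R^2)$. Hence $q'=\chi_\ell*(\xi q)$ satisfies $\|q-q'\|_1\le C\ell^{s/2}$. Bounding $\mathcal E(q')$ by (15), we find
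$$|\mathcal E(q)|\le C\sqrt D\,(\ell^{s/2}+\lambda^{-1/3})\le C\lambda^{-1/12}.\qquad∎$$

*Proof of Theorem 2.* If $b_n\rightharpoonup b$ and $f_n\rightharpoonup f$, then (7) and Rellich's theorem give $T^Y_{b_n}f_n\to T^Y_bf$. Thus $T^Y_{b_n}\to T^Y_b$ in norm, and the level sets of $I$ are compact. A closed set on which $I>w/2\pi$ lies at positive distance from $\{I\le w/2\pi\}$. By (13) and Lemma 3, its probability is eventually at most $L^{-w/2\pi}$. By (14), Lemma 3 and (7), any neighbourhood of $T_b^Y$ eventually has probability at least $\frac12L^{-\|b\|^2/4\pi}$. ∎

To count eigenvalues we need a local form of these estimates. Tile the plane, compatibly with the sample, by *cells* of side $R_0\in[\lambda^2,2\lambda^2]$. From now on all rectangles and grid squares are unions of cells. We write $3Q$ for the concentric dilate of $Q$, and $G_Y(z)=(\mathcal H^Y-z)^{-1}$.

A square $Q$ is *$A$-regular at $z$ in the rectangle $Y$* if
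$$\|u\|_Q\le A\|(\mathcal H-z)u\|_{3Q}+\tfrac1{10}\|u\|_{3Q} \tag{16}$$
for every $u\in H^2(Y\cap3Q)$ that vanishes on the part of $\partial Y$ interior to $3Q$. The norms are taken within $Y$. When no $Y$ is named, we require (16) for every $Y$. Regularity depends only on the flow in $3Q$.

**Lemma 4.** *Let $w$ and $Z$ be as in Lemma 2. There are $A_0,c_0>0$ with the following property. Let $Q$ be a cell of $Y$, and let the field be an $h$-fluctuation on a square containing $Y\cap3Q$. Suppose that either*

*(i) $3Q\subset Y$ and $\frac12\|\nabla h\|^2\le w$, or*

*(ii) $\|\nabla h\|\le c_0$.*

*Then $Q$ is $A_0$-regular in $Y$ at every $z\in Z$.*

*Proof.* Put $Y'=Y\cap3Q$ and $f=(\mathcal H-z)u$, and normalize $\|u\|_{3Q}+\|f\|_{3Q}=1$. By Cauchy–Schwarz in Fourier space, the oscillation of $\chi_{1/L}*h$ on $3Q$ is at most $C\sqrt\lambda\|\nabla h\|$. After subtracting a constant from $\Psi$, we thus have $|a|\le C\lambda$ on $Y'$. Testing the equation with $\bar u$ times a squared cutoff gives
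$$\|\nabla u\|_{2Q}\le C(\sqrt D+D\lambda/R_0)\le C\sqrt D.$$
Let $\xi$ equal one on $Q$ and be supported in $2Q$, with $|\nabla\xi|\le C/R_0$. Then $(\mathcal H-z)\xi u=\xi f+e$, where
$$e=-\nabla\xi\cdot a\nabla u-\nabla\cdot(ua\nabla\xi),\qquad\|e\|_{-1}\le C\sqrt D\,\lambda/R_0.$$
By (5), $T=(1+\mathcal H^{Y'})^{-1}$ maps $H^{-1}$ to $L^2$ with norm at most $C\sqrt D$. Therefore
$$\|\xi u-(1+z)T\xi u\|\le\|f\|_{3Q}+C\lambda^{-1/2}.$$
In case (i), Lemma 3 and (8) replace $T$ by $T_b$ at cost $o(1)$, and (9) applies. In case (ii), $T$ is within $Cc_0+o(1)$ of the self-adjoint operator $T_0^{Y'}$, so $1-(1+z)T$ has a bounded inverse if $c_0$ is small. In both cases $\|u\|_Q\le C\|f\|_{3Q}+o(1)$, which gives (16). ∎

Call a cell *bad in $Y$* if it is not $A_0$-regular in $Y$ at some $z\in Z$. Call it *bad* if it is bad in some $Y$. By (13),
$$\mathbb P(Q\text{ is bad})\le L^{-c},\qquad\mathbb P(Q\text{ is bad in }Y)\le L^{-w/2\pi}\ \text{ if }3Q\subset Y. \tag{17}$$

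We count eigenvalues as zeros of a determinant, as is customary for complex potentials [11].

**Lemma 5.** *Let $K$ be a compact subset of a domain $\Omega\subset\mathbb C$, and let $n,m,t\ge1$. Let $F=F_0+F_1$, where $F_0,F_1$ are analytic operator functions on $\Omega$ with*
$$\|F_0\|\le\tfrac14,\qquad\operatorname{rank}F_1\le n,\qquad\|F_1\|\le e^m.$$
*Suppose that $\|F(\zeta_*)\|\le\frac14$ for some $\zeta_*\in K$. Then $g=\det[1+(1+F_0)^{-1}F_1]$ has at most $Cnm$ zeros in $K$. On $K$, outside discs of total radius $e^{-t}$, the singular values of $1+F$ satisfy*
$$\sum_{s_j\le1/2}\log(1/s_j)\le Cnmt.$$
*The constant depends only on $K$ and $\Omega$.*

*Proof.* We have $\log|g|\le Cnm$ and $|g(\zeta_*)|\ge3^{-n}$. Jensen's formula and Cartan's lemma [12] give the bound on the zeros, and $\log|g|\ge-Cnmt$ outside the discs. The operator $1+(1+F_0)^{-1}F_1$ has at most $2n$ singular values different from one. Each is at most $e^{Cm}$, and their product is $|g|$. Multiplication by $1+F_0$ reduces none of them below $\frac34$ of its value. ∎

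Now fix a compact $K\subset\{\theta_0<\arg z<\pi/2\}$. Put $x_+=1+\max_K\operatorname{Re}z$ and $\tau=100(1+x_+)$. Choose a domain $\Omega$ that contains $K$ and $-4\tau$, and has compact closure in $\{z\ne0:|\arg z|>\theta_0,\ \operatorname{Re}z<x_+\}$. We apply Lemma 4 with $Z=\overline\Omega-[0,\tau]$.

**Lemma 6.** *Suppose that at most $k$ cells of $Y$ are bad in $Y$. Then $\mathcal H^Y$ has at most $\lambda^5k$ eigenvalues in $K$. For $t\ge1$ and $z\in K$ outside discs of total radius $e^{-t}$, the singular values of $\mathcal H^Y-z$ satisfy*
$$\sum_{s_j\le c}\log(1/s_j)\le\lambda^5kt.$$

*Proof.* We cover the bad cells with an absorbing potential. Choose $0\le U\le\tau$, equal to $\tau$ on the bad cells, supported in $Ck$ cells, and with oscillation at most $1/(10A_0)$ on each $3Q$. Let $(\mathcal H^Y+U-z)u=f$ with $z\in\Omega$. On each remaining cell, use (16) at the point $z-U(x_Q)\in Z$, where $x_Q$ is the centre. Summing squares gives
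$$\|u\|_{\rm good}\le3A_0\|f\|+\tfrac35\|u\|.$$
By (5), $\tau\|u\|_{\rm bad}^2\le x_+\|u\|^2+\|f\|\|u\|$, so $\|u\|_{\rm bad}\le\frac1{10}(\|u\|+\|f\|)$. Hence $\tilde G=(\mathcal H^Y+U-z)^{-1}$ exists on $\Omega$, with $\|\tilde G\|\le C$ and $\|\nabla\tilde G\|\le C\sqrt D$.

Write $\mathcal H^Y-z=(1-U\tilde G)\tilde G^{-1}$. Let $\Pi$ be the operator that averages over the squares of a subgrid of spacing about $c/\sqrt D$. By Poincaré's inequality, Lemma 5 applies on $K\cup\{-4\tau\}$ with
$$F_0=-U(1-\Pi)\tilde G,\qquad F_1=-U\Pi\tilde G,\qquad n\le CDR_0^2k,\qquad m=C,\qquad\zeta_*=-4\tau.$$
The zeros of $g$ are the eigenvalues, with their algebraic multiplicities [13]. Also $s_j(\mathcal H^Y-z)\ge s_j(1+F)/\|\tilde G\|$, in increasing order. Since $DR_0^2=o(\lambda^5)$, both claims follow. ∎

*Proof of the upper bound in Theorem 1.* Let $Y$ be the sample, of area $|Y|=\Lambda^2/L^2$. Count all its boundary cells as bad. Then (17) and Lemma 6 give
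$$\rho_\Lambda(rK)\le C\lambda^5L^{-2}\big(L^{-w/2\pi}+L/\Lambda\big).$$
By lower semicontinuity, we can choose $\theta_0$ and $w$ so that $w$ is arbitrarily close to $\inf_KW$. Since $L=r^{-1/2+o(1)}$, the bound follows for large $p_0$. ∎

The lower bound presents a difficulty specific to non-Hermitian operators. An eigenvalue created by a local fluctuation need not survive in a much larger sample, because the resolvent of the surroundings may be enormous. We control that resolvent by a multiscale induction of Fröhlich–Spencer type [14]. Following an idea of Bourgain [15], Cartan's lemma takes the place of a Wegner estimate. Two preliminary facts are needed.

The first deals with the long-range correlations. With $\omega$ a white noise on $\mathbb R^2\times(0,\infty)$, the free field is, modulo constants,
$$\Phi(x)=c\iint\chi\big((x-y)/s\big)\,s^{-3/2}\,\omega(dy\,ds).$$
Given a grid spacing $R\ge1$ and a length $R_*\ge CR$, split the integral at $s=R_*$ into independent parts $\Phi_<+\Phi_>$. Divide the noise generating $\Phi_<$ into independent *blocks*, according to the square of side $R_*$ containing $y$. For a square $Q$ of side $R$, the flow on $3Q$ depends on $\Phi_>$ and on boundedly many blocks.

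Call $\Phi_>$ *tame* on a set if $|\nabla\Phi_>|\le1/R$ there. The smooth stationary Gaussian field $R_*(\nabla\Phi_>)(R_*\,\cdot)$ has a fixed law. So tameness fails on a square of side $R_*$ with probability at most $C\exp[-c(R_*/R)^2]$.

**Lemma 7.** *Let $E$ be an event determined by the flow on $3Q$. If $\Phi_>$ is tame on $5Q$, then $\mathbb P(E\mid\Phi_>)\le C\,\mathbb P(E)^{1/2}$.*

*Proof.* The spectral density of $\Phi_<$ is a constant times $\int_0^{R_*}|\hat\chi(sk)|^2s\,ds$, which is at least $c/(k^2+R_*^{-2})$. Two tame functions $g,g'$ differ on $4Q$, up to a constant, by a function supported in $5Q$ with gradient at most $C/R$. This function has bounded Cameron–Martin norm for $\Phi_<$. The Cameron–Martin formula and Cauchy–Schwarz give $\mathbb P(E\mid g)^2\le C\,\mathbb P(E\mid g')$. Now average over tame $g'$, which have probability at least $\frac12$. ∎

The second fact passes regularity from one scale to the next.

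**Lemma 8.** *Let $Q'$ consist of $\nu\times\nu$ grid squares. Suppose that at most $k$ of the small squares in $3Q'$ fail to be $A$-regular at $z\in K$, where $k\ge1$. Let $A'\ge C$ be an upper bound for $A$, $\nu$, $\sup_{3Q'}|V|$, and $\|G_Y(z)\|$ for all rectangles $Y\subset3Q'$. If $\nu\ge Ck\log A'$, then $Q'$ is $A'^5$-regular at $z$.*

*Proof.* Let $u$ be as in (16) for $Q'$, and put $f=(\mathcal H-z)u$. Among the $\nu$ rings of small squares surrounding $Q'$ there are $c\nu/k$ consecutive rings of regular squares. On such a square, (16) bounds $\|u\|_Q$ by $A\|f\|$ plus $\frac3{10}$ of the largest norm on the nine squares of $3Q$. By iteration, on the three middle rings,
$$\|u\|_{\rm mid}\le C\nu\big(A\|f\|+e^{-c\nu/k}\|u\|\big).$$
Let the smooth cutoff $\xi$ pass from one to zero across the central ring. The local energy estimate gives
$$\|[\mathcal H,\xi]u\|\le C\big(\|f\|_{\rm mid}+(1+\sup|V|)\|u\|_{\rm mid}\big). \tag{18}$$
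Applying $G_{Y\cap3Q'}$ to $(\mathcal H-z)\xi u$, we obtain
$$\|u\|_{Q'}\le CA'^4\|f\|+CA'^3e^{-c\nu/k}\|u\|.\qquad∎$$

**Lemma 9.** *Fix $p\ge200$. Put $N_1=L$ and $N_{j+1}=N_j^{25}$. Put $A_1=\exp(5\lambda^{11})$, and $A_j=e^{N_j}$ for $j\ge2$. There are lengths $R_j\le N_j$ and a deterministic set $K_0\subset K$ of area at most $L^{-2p}$ with the following property. For $z\in K\setminus K_0$ and every $j$, a square of side $R_j$ is $A_j$-regular at $z$ with probability at least $1-N_j^{-p}$.*

*Proof.* At the first scale we average over $z$. Let $Q'$ consist of $\nu\times\nu$ cells, with $\nu=\lceil\lambda^{16}\rceil$, and take $R_*=\lambda R_0$. Outside an event of probability $e^{-c\lambda^2}$, the field $\Phi_>$ is tame on $5Q'$ and $|V|\le L^2$ there.

If $3Q'$ contains more than $\lambda^4$ bad cells, it contains $\lceil\lambda\rceil$ bad cells that depend on disjoint sets of blocks. Given a tame $\Phi_>$, Lemma 7 and (17) bound the probability of this by $(C\nu^2L^{-c/2})^{\lambda}\le e^{-c\lambda^2}$.

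Otherwise, apply Lemma 6 with $t=\lambda^2$ to each of the $O(\nu^4)$ rectangles in $3Q'$. All their resolvents are bounded by $e^{\lambda^{11}}$, outside a set of $z$ of area $e^{-\lambda^2}$. Lemma 8 then shows that $Q'$ is $A_1$-regular. The failure probability, integrated over $z\in K$, is thus at most $e^{-c\lambda^2}$. Let $K_0$ be the set where it exceeds $L^{-p}$. Markov's inequality bounds its area.

At the later scales $z\notin K_0$ is fixed, and we average over the flow. Write $N=N_j$. Let $Q'$ consist of $\nu\times\nu$ squares of side $R_j$, with $\nu=\lfloor N^{24}\rfloor$. Take $R_*=N^2$, and condition on a $\Phi_>$ that is tame on $5Q'$. This excludes probability $e^{-cN^2}$.

We first show that resampling a few blocks makes every small square regular. Take $101$ independent copies $\omega^{(i)}$ of the block noise. Call a small square *suspect* if it is irregular for some configuration obtained from $\omega$ by replacing a subset of the blocks, possibly empty, by those of one copy. By Lemma 7, this has probability at most $CN^{-p/2}$. There are at most $9N^{48}$ small squares in $3Q'$. Outside probability $2(N^{-p/4})^{101}$, both of the following therefore hold:

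- There are no $101$ suspects that depend on disjoint sets of blocks.
- For some $i$, all the small squares are regular for $\omega^{(i)}$.

There are then at most $CN^4$ suspects, and together they depend on a set $\mathcal B$ of at most $C$ blocks. Replace $\omega$ by $\omega^{(i)}$ on $\mathcal B$. The suspects now see only $\omega^{(i)}$, and the other squares are regular under every replacement. So all the small squares become regular. Summing (16), the resampled flow has $\|G_Y\|<5e^N$ for every rectangle $Y\subset3Q'$.

We next transfer this bound back to $\omega$. Fix deterministic choices of $i$, $\mathcal B$ and $Y$. Put
$$\omega_\alpha=\omega\cos\alpha+\omega^{(i)}\sin\alpha\ \text{ on }\mathcal B,\qquad\omega_\alpha=\omega\ \text{ elsewhere}.$$
The law of this family is invariant under shifts of $\alpha$. Let $\mathcal R$ be the shift-invariant event on which $\|G_Y(\omega_{\alpha_*})\|<5e^N$ for some real $\alpha_*$, and $|V_\alpha|\le N^3$ on $3Q'$ for $|\operatorname{Im}\alpha|<1$. The second condition fails with total probability at most $e^{-cN^2}$. Indeed, $V_\alpha$ is a bounded combination of $V_0,V_{\pi/2},V_\pi$, each of which has the law of $V$.

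On $\mathcal R$, put $G_*=G_Y(\omega_{\alpha_*})$ and $B_\alpha=(V_\alpha-V_{\alpha_*})\cdot\nabla$. Then
$$\mathcal H^Y_\alpha-z=(1+B_\alpha G_*)G_*^{-1}.$$
Let $\Pi$ average over a subgrid of spacing $d\asymp N^{-5}$. Put $\mu=1/(Dd^2)$ and $\tilde G=(\mathcal H^Y_{\alpha_*}+\mu\Pi-z)^{-1}$. For any $1$-Lipschitz function $\beta$ we have $\|e^\beta\Pi e^{-\beta}-\Pi\|\le Cd$. Since $\mu\gg N^3$, Poincaré's inequality gives
$$\operatorname{Re}\langle e^\beta u,(\mathcal H^Y_{\alpha_*}+\mu\Pi-z)e^{-\beta}u\rangle\ge\frac1{2D}\|\nabla u\|^2+\frac\mu2\|u\|^2.$$
Thus $\tilde G$ exists, and $\|e^\beta\nabla\tilde Ge^{-\beta}\|\le CDd\le N^{-4}$.

Let $E$ be the $N^2$-neighbourhood of the region influenced by $\mathcal B$. Its area is at most $CN^4$. The weighted bound gives $\|B_\alpha\tilde G\|\le2/N$ and $\|B_\alpha\tilde G1_{E^c}\|\le e^{-N^2}$. Since $G_*=\tilde G+\mu\tilde G\Pi G_*$, Lemma 5 applies in the variable $\alpha$ to $F=B_\alpha G_*$, with
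$$F_1=\mu B_\alpha\tilde G1_E\Pi G_*,\qquad n=CN^{14},\qquad m=2N,\qquad t=N,\qquad F(\alpha_*)=0.$$
So $\|G_Y(\omega_\alpha)\|\le e^{N^{17}}$, except on a set of angles of length $2e^{-N}$. By shift invariance,
$$\mathbb P\big(\mathcal R,\ \|G_Y(\omega)\|>e^{N^{17}}\big)\le e^{-N}.$$

There are only polynomially many triples $(i,\mathcal B,Y)$, so we may sum over them. All the excluded events together have probability less than $N^{-25p}$. Outside them, Lemma 8 applies with $k=CN^4$ and $A'=e^{N^{17}}$, and $Q'$ is $A_{j+1}$-regular. ∎

We can now use Hermitization [3,16]. Let $Y$ be the sample, let $X=\mathcal H^Y-z$, and let $\mathcal N(s)$ count the singular values of $X$ that are at most $s$. By (5) and min–max, $\mathcal N(s)\le CD|Y|(1+s)$ for $z\in K$. In particular the resolvent is Hilbert–Schmidt. For $\eta>0$, define
$$\mathcal F_\eta(z)=\sum_j\log(1+\eta^2/s_j^2),\qquad n_\eta(z)=\frac{\eta^2}\pi\operatorname{tr}\big[(X^*X+\eta^2)^{-1}(XX^*+\eta^2)^{-1}\big].$$
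Off the spectrum, differentiating $\log\det(1+\eta^2G_YG_Y^*)$ gives $\Delta\mathcal F_\eta=4\pi n_\eta$. Near an eigenvalue $z_j$ of multiplicity $m$, we have $\mathcal F_\eta=-2m\log|z-z_j|+O(1)$. So for a test function $\varphi$,
$$\sum_j\varphi(z_j)=\int\varphi\,n_\eta\,d^2z-\frac1{4\pi}\int\mathcal F_\eta\,\Delta\varphi\,d^2z. \tag{19}$$

We claim that, with $\eta=(10A_1)^{-2}$,
$$\int_K\mathbb E\,\mathcal F_\eta\,d^2z\le L^{26-p}|Y|. \tag{20}$$
Singular values above $\sqrt\eta$ contribute at most $C\eta D|Y|$. Each smaller one contributes at most $2\log(1/s_j)$.

Let $z\notin K_0$, and suppose that $\|Xu\|\le\|u\|/(10A_j)$. By (16), the norm of $u$ on the regular squares of side $R_j$ is at most $\frac35\|u\|$. Also $\|\nabla u\|\le C\sqrt D\|u\|$. Unless $u=0$, its averages over a subgrid of spacing $c/\sqrt D$ therefore cannot all vanish in the irregular squares. This bounds the dimension of any space of such $u$, and Lemma 9 gives
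$$\mathbb E\,\mathcal N\big(1/(10A_j)\big)\le CDN_j^{-p}|Y|.$$
The small singular values thus contribute at most $CD|Y|\sum_jN_j^{-p}\log(10A_{j+1})\le CDL^{25-p}|Y|$.

To integrate over $K_0$, use Lemma 6 with every cell counted as bad. It bounds the contribution of the small singular values by $C\lambda|Y|$ in $L^2(K)$. Cauchy–Schwarz then completes the proof of (20).

*Proof of the lower bound in Theorem 1.* By density and continuity of eigenvalues, there is $h\in C_c^\infty$ such that $H_b$, with $b=J\nabla h$, has an eigenvalue $z_0\in O$ and
$$w_0:=\tfrac12\|b\|^2\le\inf_OW+\delta.$$
Let $m$ be its multiplicity. Take for $K$ a closed disc in $O$ centred at $z_0$, and use the preceding lemmas with a sufficiently small $\theta_0$. Let $0\le\varphi\le1$ be smooth, supported in $K$, and equal to one near $z_0$. Choose $\varrho\le1/(20A_0)$ so small that the disc $|z-z_0|\le3\varrho$ contains no other spectrum of $H_b$, and $\varphi=1$ on it.

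Pack the sample with disjoint squares $S$ of $\nu\times\nu$ cells, where $\nu=\lceil\lambda^{16}\rceil$. Call $S$ *special* if the field is an $h$-fluctuation on $S$, with $h$ translated to its centre. By (14), the expected number of special squares is at least $c\lambda^{-36}L^{-w_0/2\pi}|Y|$.

Consider a special $S$, centred at the origin, and extend operators on $S$ by zero. We have $T^S_b-T^S_0=-T^S_b\,b\cdot\nabla T_0^S$, and $b\cdot\nabla T_0^S\to b\cdot\nabla T_0$ in norm by the method of images. Lemma 3, (7) and (8) therefore give
$$(1+\mathcal H^S)^{-1}-T_0^S\to T_b-T_0$$
in norm, uniformly over special configurations. The limit is compact, and the self-adjoint operators $T_0^S$ converge strongly to $T_0$. By the operator Rouché theorem [13], $\mathcal H^S$ has exactly $m$ eigenvalues in $|z-z_0|<\varrho$, and its resolvent is bounded on the boundary circle.

Take a Schur basis of the corresponding spectral subspace, and rescale its vectors by powers of a small constant. This gives an $m\times m$ matrix $\mathsf M$ and maps $\iota,\tilde\iota:\mathbb C^m\to L^2(S)$ of bounded norm, such that
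$$\mathcal H^S\iota=\iota\mathsf M,\qquad(\mathcal H^S)^*\tilde\iota=\tilde\iota\mathsf M^*,\qquad\tilde\iota^*\iota=1,\qquad\|\mathsf M-z_0\|\le2\varrho.$$

Away from boundedly many central cells, the flow coincides with a typical one. By Lemma 4(ii), the other cells are $A_0$-regular in $S$ at $z_0$. On them (16) gives $\|\iota\|_Q\le\frac15\|\iota\|_{3Q}$, in Hilbert–Schmidt norm. So $\iota$ decays by a factor $\frac35$ per cell. The same holds for $\tilde\iota$, because the adjoint has the reversed flow.

Cut off both maps halfway to $\partial S$, and take direct sums over all special squares, keeping the same notation. An exponentially small correction of $\tilde\iota$ restores $\tilde\iota^*\iota=1$. By (18),
$$\|X\iota-\iota(\mathsf M-z)\|+\|X^*\tilde\iota-\tilde\iota(\mathsf M-z)^*\|\le e^{-c\nu}\le\eta.$$

For a positive invertible operator $P$, the variational formula for $P^{-1}$ gives $P^{-1}\ge\iota(\iota^*P\iota)^{-1}\iota^*$. Hence
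$$(X^*X+\eta^2)^{-1}\ge c\,\iota\big[(\mathsf M-z)^*(\mathsf M-z)+\eta^2\big]^{-1}\iota^*,$$
and similarly for $XX^*$ with $\tilde\iota$. The trace of a product of two positive operators is monotone in each factor. Since $\tilde\iota^*\iota=1$, the function $n_\eta$ is at least a constant times the corresponding function for $\mathsf M$.

By (19) for matrices, each $m\times m$ block of $\mathsf M$ contributes $m-O(\eta^2)$ to the integral against $\varphi$. Combining this with (19) and (20), we obtain
$$\mathbb E\sum_j\varphi(z_j)\ge\big(c\lambda^{-36}L^{-w_0/2\pi}-CL^{26-p}\big)|Y|.$$
Choose $p$ large, and recall that $|Y|=\Lambda^2/L^2$. Then $\rho_\Lambda(rO)\ge r^{1+w_0/4\pi+o(1)}$, uniformly for $\Lambda\ge L^2$. This proves Theorem 1. ∎

Several questions remain open. We have not evaluated $\kappa$ in closed form, nor shown that the optimal flow is unique or radial. We have also not excluded jumps of $\kappa$. By monotonicity there are at most countably many, and the two exponents in (3) agree for every disc whose smallest argument avoids them. The theorem concerns the disorder-averaged density at a fixed angle, and it determines exponents but not prefactors.

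In summary, for diffusion in the planar Gaussian flow (1), the optimal fluctuation method gives the exact low-energy exponent of the complex spectrum at every disorder strength, once the molecular diffusivity is replaced by the running one. The logarithmic growth of $D^2$ turns the weight of the optimal flow into a universal power of the eigenvalue. The same kinetic energy is the rate function for the failure of superdiffusive homogenization.

---

[1] M. B. Isichenko, Rev. Mod. Phys. **64**, 961 (1992); J.-P. Bouchaud and A. Georges, Phys. Rep. **195**, 127 (1990).

[2] J. Miller and Z. J. Wang, Phys. Rev. Lett. **76**, 1461 (1996).

[3] J. T. Chalker and Z. J. Wang, Phys. Rev. Lett. **79**, 1797 (1997).

[4] A. V. Izyumov and B. D. Simons, *Optimal fluctuations and tail states of non-Hermitian operators*, arXiv:cond-mat/9910163.

[5] F. M. Marchetti and B. D. Simons, arXiv:cond-mat/0110467.

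[6] B. Tóth and B. Valkó, J. Stat. Phys. **147**, 113 (2012); G. Cannizzaro, L. Haunschmid-Sibitz and F. Toninelli, arXiv:2106.06264; G. Chatzigeorgiou, P. Morfe, F. Otto and L. Wang, arXiv:2212.14244.

[7] S. Armstrong, A. Bou-Rabee and T. Kuusi, *Superdiffusive central limit theorem for a Brownian particle in a critically-correlated incompressible random drift*, arXiv:2404.01115 (version of September 2026).

[8] I. Ya. Shneiberg, Mat. Issled. **9**, 214 (1974).

[9] H. C. Wente, J. Math. Anal. Appl. **26**, 318 (1969).

[10] C. Borell, Invent. Math. **30**, 207 (1975); M. Ledoux, *Isoperimetry and Gaussian analysis*, in Lecture Notes in Math. **1648** (Springer, 1996).

[11] R. L. Frank, A. Laptev and O. Safronov, arXiv:1601.03122.

[12] B. Ya. Levin, *Lectures on Entire Functions* (AMS, 1996).

[13] I. C. Gohberg and E. I. Sigal, Math. USSR Sb. **13**, 603 (1971).

[14] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

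[15] J. Bourgain, J. Stat. Phys. **134**, 969 (2009).

[16] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985); J. Feinberg and A. Zee, Nucl. Phys. B **504**, 579 (1997).
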